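\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newcommand{\bA}{\mathbf A}\newcommand{\bD}{\mathbf D}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}\newcommand{\bR}{\mathbf R}\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}\newcommand{\bPi}{\mathbf\Pi}
\newcommand{\ba}{\mathbf a}\newcommand{\bc}{\mathbf c}\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}
\newcommand{\br}{\mathbf r}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
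\newcommand{\calA}{\mathcal A}\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}\newcommand{\calU}{\mathcal U}
\newcommand{\av}[1]{\|#1\|_{\rm av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{assump}{Assumptions}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Online Nonnegative Matrix Factorization\\ with Dense Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the parts of a separable nonnegative matrix factorization can be recovered exactly, in polynomial time, from a stream in which every sample is densely corrupted. The outliers have random locations and adversarial values. Their density may be any constant below $1/2$, and it may tend to $1$ if they are nonnegative. In dimension $F$ the parts may be as small as $F^{\epsilon}$, the rank may be as large as $F^{1-\epsilon}$, and the coefficients may be sparse and dependent. Previous guarantees for such data stop at parts of size $\sqrt F$, the planted clique threshold for square matrices. We prove that principal component pursuit fails below this size however many samples it receives, whereas our algorithm succeeds with $F^{O(1/\epsilon)}$ samples. A statistical query lower bound matches the order of this exponent, down to parts of polylogarithmic size. The same algorithm removes the joint incoherence condition from robust PCA for sufficiently wide matrices.
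\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) explains each data sample as a sum of nonnegative parts \cite{LS}. Zhao and Tan \cite{ZT} studied it for samples that arrive in a long stream and contain gross outliers, so that $\bv_t\approx\bW\bh_t+\br_t$ with $\bW\in\R_+^{F\times K}$. Under strong convexity assumptions, they showed that their online algorithm approaches the stationary points of an expected loss. In their experiments it learns clean parts from heavily corrupted images. They also observed that robust NMF usually comes without recovery guarantees, and they proposed exact online NMF as a problem for future work. Behind both remarks is the question of whether the true parts can be computed efficiently from such a stream.

The difficulty comes from the parts themselves. A part occupies few of the $F$ pixels and may be present in few of the samples, so it resembles the outliers. A part with $m$ pixels, hidden among outliers of constant density, is a planted biclique. In a square data matrix, no efficient method is known to find it when $m\ll\sqrt F$. Since $K$ disjoint parts have at most $F/K$ pixels on average, this suggests that recovery is limited to $K\lesssim\sqrt F$. We show that a long stream removes this limit, and we quantify the cost of doing so.

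\subsection{Previous Works}
The closest recovery guarantees are for robust PCA. Principal component pursuit (PCP) tolerates randomly located outliers of constant density \cite{CLMW,CJSC}, and of density close to $1$ if their signs are also random \cite{Ganesh}. Besides the standard incoherence of the row and column spaces, it requires \emph{joint} incoherence of the left and right singular vectors. For disjoint parts that appear one at a time, this forces $K\lesssim\sqrt F$. Chen \cite{Chen} proved that, for square matrices, polynomial-time algorithms cannot dispense with joint incoherence unless the planted clique conjecture fails.

Other guarantees restrict the outlier density to $O(1/K)$ in each sample. These include results for arbitrary outlier locations \cite{HKZ,Netra} and for online subspace tracking \cite{NV}. They also include the result of Kong, Qiao and Sen \cite{KQS}, who consider random locations and adversarial values, as we do, for Gaussian data in an arbitrary subspace.

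\subsection{Main Contributions}
We measure the size of the parts by a redundancy parameter $m$. A dictionary with standard incoherence $\mu$ has $m\ge F/(\mu K)$. The coefficients need only have polynomially bounded leverage, meaning that no direction is used extremely rarely. We obtain three results.
\begin{enumerate}
\item For every fixed $\epsilon>0$ and $m\ge F^\epsilon$, we recover the clean data in polynomial time at any constant outlier density below $1/2$ (Theorem~\ref{thm:main}). No initialization, joint incoherence or bound on the condition number is needed, and the recovery is stable under noise. For separable dictionaries this gives exact online NMF, with storage that does not grow with the stream (Theorem~\ref{thm:nmf}).
\item For nonnegative outliers, the same results hold up to density $1-F^\epsilon/m$. Thus about $\mu KF^\epsilon$ clean entries per sample suffice, although their locations are unknown and all other entries may be raised adversarially.
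\item At constant outlier density, our algorithm has complexity $F^{O(\log F/\log m)}$. For $\log^4F\le m\le F^{0.49}$, every statistical query algorithm has complexity $F^{\Omega(\log F/\log m)}$ (Theorem~\ref{thm:sq}). PCP fails for $m\ll\sqrt F$ at every sample size (Proposition~\ref{prop:pcp}).
\end{enumerate}
To our knowledge, this is the first polynomial-time guarantee for dense adversarially valued outliers that allows general sparse coefficients and $K\gg\sqrt F$.

\subsection{Paper Organization}
Section~\ref{sec:rel} reviews related work and the sources of our techniques. Sections~\ref{sec:prob} and \ref{sec:alg} give the model and the algorithm. Section~\ref{sec:ana} states the results with proof sketches, Section~\ref{sec:ext} treats other settings, and Section~\ref{sec:con} concludes. Complete proofs are in the supplemental material, whose labels start with `S'.

\subsection{Notations}
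We write $\bY_{i:}$ and $\bY_{:t}$ for rows and columns, and $\bY_B$ for the submatrix with columns in $B$. The sum and the maximum of the absolute entries are $\|\bY\|_{1,1}$ and $\|\bY\|_{\max}$. For $F\times N$ matrices and $\bff\in\R^N$, we average over time:
\[
\av{\bY}=\frac{\|\bY\|_{1,1}}N,\qquad
\ip{\bG}{\bY}_{\rm av}=\frac{{\rm tr}(\bG^T\bY)}N,\qquad
\|\bff\|_{L_s}=\Big(\frac1N\sum_t|f_t|^s\Big)^{1/s}.
\]
All other norms and inner products are unnormalized. We put $x_+=\max(x,0)$, $x_-=(-x)_+$ and $[N]=\{1,\dots,N\}$. Logarithms are natural unless a base is shown.

\section{Related Works}\label{sec:rel}
\subsection{Robust and Exact NMF}
Nonnegative outliers are modeled explicitly in \cite{FD} and in \cite[Section VI]{ZT}, and implicitly in nonnegative underapproximation \cite{GG}. Without outliers, separability \cite{DS} makes exact NMF solvable in polynomial time \cite{AGKM}. We use the method of \cite{AGKM} once the data have been cleaned. Writing the rows of the data as combinations of each other, as our algorithm does, is familiar from convex approaches to separable NMF \cite{BRRT}.

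\subsection{Online Matrix Factorization}
The analyses in \cite{Mairal,ZT,LNB} apply to general data distributions and establish stationarity. They do not relate the limit to a dictionary that generated the data. Our guarantees concern that dictionary, and they are for a different algorithm.

\subsection{Moment Relaxations}
Semidefinite certificates for higher moments were developed in \cite{BBH}. They were used in \cite{HL,KSS} to learn mixtures of $K$ components at separation $K^\epsilon$, which motivates our tradeoff between degree and part size. Bounding the Rademacher or Gaussian complexity of such a relaxation is the approach of \cite{BM} to tensor completion and of \cite{dOrsi} to estimation with oblivious outliers. Lemma~\ref{lem:one} adapts an argument of Talagrand \cite{Tal} for $\ell_1$ embeddings. Our lower bound combines the planted biclique setting of \cite{FGRVX} with moment matching as in \cite{DKS}. The main new ingredient is an iteration that turns a moment bound into a global contraction of the $\ell_1$ error, and hence into exact recovery.

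\section{Problem Formulation}\label{sec:prob}
We observe
\begin{equation}
\bv_t=\bW\bh_t+\br_t+\be_t,\qquad t=1,2,\dots,
\end{equation}
where $\bW\in\R_+^{F\times K}$ has rank $K\ge1$, $\bh_t\in\R_+^K$, $\|\bW\bh_t\|_\infty\le1$ and $\|\be_t\|_1\le\nu$. Let $\xi_{it}$ be independent Bernoulli variables with mean $p$, independent of $\bW$ and $\{\bh_t\}$. Entry $(i,t)$ is \emph{clean} if $\xi_{it}=1$, and then $r_{it}=0$. The remaining outlier values and the noise $\be_t$ are chosen by an adversary who sees $\bW$, all coefficients and all $\xi_{it}$. The algorithm sees only the $\bv_t$.

We consider two models, each with a margin $\theta\in(0,1]$ and a loss $\rho$:
\[
\begin{array}{lll}
\text{signed outliers, }\br_t\in\R^F: & p=(1+\theta)/2, & \rho(x)=|x|;\\[2pt]
\text{nonnegative outliers, }\br_t\ge0: & p=\theta, & \rho(x)=\theta x+2x_-.
\end{array}
\]
Both are quantile losses \cite{KB}, and both are convex and $2$-Lipschitz. For a vector or matrix, $\rho$ is summed over the entries.

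We collect the first $N$ samples, coefficients and outliers in $\bV$, $\bH$ and $\bR$, and put $\bL=\bW\bH$. We aim to recover $\bL$, then $\bW$, and then each later pair $(\bh_t,\br_t)$ as its sample arrives.

\begin{remark}
Randomness of the locations is what makes small parts recoverable. An adversary who could choose $m$ locations per sample could erase a part with $m$ pixels. No independence is assumed for the outlier values, so they may imitate parts.
\end{remark}

\section{Algorithms}\label{sec:alg}
The algorithm keeps an estimate $\bX$ of $\bL$ and a bound $\delta$ on $\av{\bX-\bL}$, and it halves $\delta$ in each round. Its parameters are rational numbers $m,\theta$ and positive integers $n,q,Q,N$. It does not need $K$. Define
\begin{gather}
\calA=\big\{\bA\in\R^{F\times F}:\ \|\bA_{:l}\|_2^2\le1/m,\ \|\bA_{:l}\|_\infty\le1/m\ \text{ for all }l\big\},\\
\lambda=8\lceil Q^{1/(2q)}\rceil,\qquad \omega=\theta/(32\lambda).\label{eq:par}
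\end{gather}
The \emph{blocks} are the sets $\{(j-1)n+1,\dots,jn\}$ with $1\le j\le\lfloor N/n\rfloor$.

\subsection{A Moment Norm}
Let $\bg\in\R^F$ have independent entries, equal to $1$ and $-1$ with probability $p/2$ each and to $0$ otherwise. Let $\calM$ be the set of linear functionals $\calL$ on the forms (homogeneous polynomials) of degree $2q$ in $\bu\in\R^F$ such that
\[
\calL(P^2)\ge0\ \text{ for all forms $P$ of degree $q$},\qquad
\calL\big(\E\ip{\bu}{\bg}^{2q}\big)\le1.
\]
For $\bG,\bZ\in\R^{F\times N}$, set
\begin{equation}
\|\bG\|_\circ=\max_{\calL\in\calM}\Big(\frac1N\sum_{t=1}^N\calL\big(\ip{\bu}{\bG_{:t}}^{2q}\big)\Big)^{1/(2q)},\qquad
\Omega(\bZ)=\max_{\|\bG\|_\circ\le1}\ip{\bG}{\bZ}_{\rm av}.
\end{equation}
The first quantity is computed by a semidefinite program of size $F^{O(q)}$. For $q=1$, $\Omega$ is a multiple of the nuclear norm. For larger $q$, it charges much less for a component that is present in only a few samples.

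\subsection{The Two Steps of a Round}
\subsubsection{Clipping}
For every block $B$ and every $t\in[N]$, solve the linear program
\begin{equation}
\bc^{B,t}\in\arg\min_{\bc\in[-1,1]^n}\rho(\bv_t-\bX_B\bc).\label{eq:lp}
\end{equation}
Let $\by_t$ be an entrywise median of the vectors $\bX_B\bc^{B,t}$ over all blocks. Form $\widetilde\bX$ by projecting each entry $x_{it}$ onto $[y_{it}-Q\delta,\ y_{it}+Q\delta]$.

\subsubsection{Refitting}
Find a feasible point whose value is within $\theta\delta/16$ of the optimum of
\begin{equation}
\min\ \frac1N\rho\big(\bV-\bA\widetilde\bX-\bZ\big)\quad
\text{subject to}\quad\bA\in\calA,\quad\Omega(\bZ)\le\omega\delta.\label{eq:fit}
\end{equation}
This program is convex. The new estimate is $\bX^+=\bA\widetilde\bX+\bZ$.

\begin{algorithm}[ht]
\caption{Exact online NMF with outliers}\label{alg}
\begin{algorithmic}
\State {\bf Input}: the stream, the parameters above and an accuracy $\eta>0$.
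\State 1) Store $\bv_1,\dots,\bv_N$. Set $\bX:=\mathbf0$ and $\delta:=F$.
\State 2) While $\delta>\eta$: clip, refit, let $\bX$ be $\bX^+$ rounded to multiples of $\delta/(8F)$, and set $\delta:=\delta/2$.
\State 3) Round $\bX$ to $\bL$ and extract a dictionary $\widehat\bW$ as in Section~\ref{s:nmf}. Discard the stored samples.
\State 4) For each $t>N$, output $\widehat\bh_t\in\arg\min_{\bh\ge0}\rho(\bv_t-\widehat\bW\bh)$ and $\widehat\br_t:=\bv_t-\widehat\bW\widehat\bh_t$.
\end{algorithmic}
\end{algorithm}

\section{Recovery Analyses}\label{sec:ana}
\subsection{Preliminaries}
Call a block $B$ \emph{spanning} if every $\bh_t$ with $t\in[N]$ equals $\bH_B\bc$ for some $\bc\in[-1,1]^n$.

\begin{assump}\quad
\begin{enumerate}
\item The dictionary is $m$-redundant: $\bPi\bW=\bW$ for some $\bPi\in\calA$.\label{a:W}
\item At least three quarters of the blocks are spanning.\label{a:H}
\end{enumerate}
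\end{assump}

\begin{remark}\label{rmk:assump}
Assumption~\ref{a:W} holds if the orthogonal projector onto the column space of $\bW$ has diagonal entries at most $1/m$, since that projector then lies in $\calA$. This is standard incoherence with $\mu=F/(mK)$.

An \emph{anchor} of part $k$ is a row of $\bW$ whose only nonzero entry is in column $k$, and $\bW$ is \emph{separable} if every part has an anchor. Suppose that all rows have Euclidean norm at most $1$ and each part has $m_0$ anchors of intensity at least $c$. Then $\bW^T\bW\succeq c^2m_0\bI$, so $\bW$ is $c^2m_0$-redundant however the parts overlap elsewhere.

For Assumption~\ref{a:H}, say that a distribution has \emph{leverage at most $\Lambda$} if $\mathbf\Sigma=\E\bh\bh^T$ is invertible and $\bh^T\mathbf\Sigma^{-1}\bh\le\Lambda$ almost surely. Every compactly supported distribution with invertible $\mathbf\Sigma$ has finite leverage. If each sample shows one uniformly chosen part at unit intensity, then $\Lambda=K$. By Lemma~\ref{lem:span} below, $n$ need only exceed $\Lambda$ by a logarithmic factor.
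\end{remark}

The results depend on the \emph{effective redundancy}
\[
\Gamma=m\theta^2/p.
\]
For nonnegative outliers, $\Gamma=m\theta$ is the expected number of clean pixels in a part of size $m$.

\subsection{Main Results and Key Lemmas}
\begin{theorem}[Recovery of the clean data]\label{thm:main}
Fix $\bW$ and $\bH$ satisfying Assumptions~\ref{a:W} and \ref{a:H}, and let $\zeta\in(0,1)$. Suppose that
\begin{equation}
Q\ge100Fn/\zeta,\qquad N\ge Q^{8q},\qquad
\Gamma\ge C\big(qQ^{3/q}+\log N\big),\label{eq:cond}
\end{equation}
where $C=2^{22}$. In either outlier model, the following holds with probability at least $1-\zeta$. For all choices of the adversary and all positive $\eta\ge64\nu/\theta$, steps 1) and 2) of Algorithm~\ref{alg} return $\bX$ with
\[
\frac1N\sum_{t=1}^N\|\bX_{:t}-\bW\bh_t\|_1\le\eta.
\]
The running time is polynomial in $N$ and the bit length of the input, including that of $\eta$. Nonnegativity of $\bW$ and $\bH$ is not required.
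\end{theorem}
\begin{proof}[Proof Sketch]
After clipping, the error $\bD=\widetilde\bX-\bL$ has no very large entries. Lemma~\ref{lem:norm} then shows that $\Omega(\bA\bD)\le\omega\delta$ for every $\bA\in\calA$. Hence $(\bPi,-\bPi\bD)$ is feasible in \eqref{eq:fit}, and it produces $\bL$ exactly. The error of any feasible point is $(\bA-\bI)\bL+(\bA\bD+\bZ)$. By Lemma~\ref{lem:win}, an error of this form raises the loss unless it is small.
\end{proof}

\begin{theorem}[Exact online NMF]\label{thm:nmf}
Let $\bW$ be separable and $m$-redundant, and let the $\bh_t$ be i.i.d.\ with leverage at most $\Lambda$. Let $\nu=0$, and let the entries of $\bv_t$ and $\bW\bh_t$ be ratios of $b$-bit integers. Put $n=\lceil8\Lambda\log(4F/\zeta)\rceil$ and $Q=\lceil100Fn/\zeta\rceil$. Suppose that $\Gamma\ge C'\log^3Q$, where $C'$ is an absolute constant. Then, with
\[
N=Q^{O(\log Q/\log\Gamma)}
\]
samples and in time ${\rm poly}(N,b)$, Algorithm~\ref{alg} finds $\bW$, $\bH$ and $\bR$ exactly with probability at least $1-2\zeta$, up to permutation and scaling of the parts. Afterwards it stores $O(FK)$ numbers. Each later pair $(\bh_t,\br_t)$ is recovered exactly, outside a further event of probability at most $2Fe^{-\Gamma/256}$.

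In particular, if $\Lambda$ and $1/\zeta$ are polynomial in $F$ and $\Gamma\ge F^\epsilon$, then $N=F^{O(1/\epsilon)}$.
\end{theorem}
\begin{proof}[Proof Sketch]
Theorem~\ref{thm:main} reaches exponentially small error in polynomial time, so rounding gives $\bL$. The normalized rows of $\bH$ are the extreme points among the normalized rows of $\bL$. Lemma~\ref{lem:one} handles the later samples.
\end{proof}

A \emph{statistical query algorithm} \cite{Kearns} accesses an i.i.d.\ stream by adaptively choosing functions $\psi:\R^F\to[-1,1]$. For each, it receives an arbitrary number within a tolerance $\tau$ of $\E\psi(\bv)$. With $k$ queries, its complexity is $k/\tau^2$.

\begin{theorem}[Lower bound]\label{thm:sq}
Let $m$ divide $F$, and let $F\ge9m^2$ and $\Lambda\ge3$. There is a family of noiseless i.i.d.\ streams with $K=1$, $m$-redundant dictionaries, leverage at most $\Lambda$, and nonnegative outliers with $p=4/5$, for which the following holds. Every randomized statistical query algorithm that finds the support of $\bW$ with probability at least $1/2$ on each stream satisfies
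\[
\frac k{\tau^2}\ge\frac16\Big(\frac F{9m^2}\Big)^{\log(\Lambda/3)/\log(10m)}.
\]
\end{theorem}
\begin{proof}[Proof Sketch]
When the part is absent, the adversary correlates the outliers slightly. This cancels the contribution of the part to all moments of degree up to about $\log\Lambda/\log m$. The remaining terms are nearly orthogonal for different supports.
\end{proof}

The proofs of Theorems~\ref{thm:main} and \ref{thm:nmf} rest on four lemmas. The first three are stated under the hypotheses of Theorem~\ref{thm:main}. Let $\calS$ be the column space of $\bW$, and let $\calU$ be the set of $F\times N$ matrices whose rows lie in the row space of $\bH$.

\begin{lemma}[The moment norm]\label{lem:norm}
Both $\|\cdot\|_\circ$ and $\Omega$ are norms, and $\av{\bY}\le F\,\Omega(\bY)$ for all $\bY$. If $\av{\bD}\le\delta$ and $\|\bD\|_{\max}\le2Q\delta$, then $\Omega(\bA\bD)\le\omega\delta$ for every $\bA\in\calA$.
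\end{lemma}

\begin{lemma}[Growth of the loss on one sample]\label{lem:one}
For each $t$, with probability at least $1-2Fe^{-\Gamma/256}$, all admissible $\br_t$ and all $\bx\in\calS$ satisfy
\[
\rho(\br_t-\bx)-\rho(\br_t)\ge\tfrac\theta2\|\bx\|_1.
\]
\end{lemma}

\begin{lemma}[Growth of the loss on $N$ samples]\label{lem:win}
With probability at least $1-\zeta/2$, all admissible $\bR$, all $\bU\in\calU$ and all $\bY\in\R^{F\times N}$ satisfy
\[
\frac1N\big[\rho(\bR-\bU-\bY)-\rho(\bR)\big]\ge\tfrac\theta2\av{\bU+\bY}-\lambda\,\Omega(\bY).
\]
\end{lemma}

\begin{lemma}[Spanning blocks]\label{lem:span}
Let $\bh_1,\dots,\bh_N$ be i.i.d.\ with leverage at most $\Lambda$, or a uniformly random ordering of a list whose empirical distribution has leverage at most $\Lambda$. If $N\ge n\ge8\Lambda\log(4F/\zeta)$, then with probability at least $1-\zeta$, Assumption~\ref{a:H} holds and $\bH$ has rank $K$.
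\end{lemma}

\subsection{Discussions}
Take $\Lambda=F$, $p=4/5$, constant $\zeta$ and $\log^4F\le m\le F^{0.49}$. Theorems~\ref{thm:nmf} and \ref{thm:sq} then give the same order $\log F/\log m$ for the exponent of $F$. Algorithm~\ref{alg} is not formulated in the query model, and a query bound is only evidence of hardness for general algorithms. See \cite{JV} for a subspace problem on which a related heuristic fails.

The outlier densities cannot be improved much. For signed outliers with $p=1/2$, the adversary can fill the corrupted entries from a second clean matrix, and the law of $\bV$ is then symmetric in the two matrices. For nonnegative outliers and disjoint parts of size $m$, a given part has no clean pixel with probability $(1-\theta)^m$. Its coefficient is then undetermined. So encoding fails when $m\theta\ll1$, even if $\bW$ is known.

Finally, additional samples do not take the nuclear norm past $\sqrt F$.

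\begin{proposition}\label{prop:pcp}
Let $F=Km$, and let the columns of $\bW$ be indicators of disjoint sets of size $m$. Let $\bh_t$ cycle through the standard basis of $\R^K$, let $K$ divide $N$, and let $\nu=0$ and $r_{it}=1-\xi_{it}$. If more than a fraction $m^2/F$ of the entries are corrupted, then for no $\gamma>0$ does $\bL$ minimize the PCP objective $\|\bX\|_*+\gamma\|\bV-\bX\|_{1,1}$.
\end{proposition}
\begin{proof}
Suppose that $\bL$ is a minimizer, and let $s$ be the number of corrupted entries. We have $\|\bL\|_*=\sqrt{FN}$ and $\|\bL\|_{1,1}=mN$. Comparison with $\bX=\mathbf0$ gives $\sqrt{FN}\le\gamma mN$. Comparison with $\bX=\bV$ gives $\gamma s\le\|\bR\|_*\le\sqrt{Fs}$. Together these imply $s\le m^2N$.
\end{proof}
This example satisfies both assumptions with $n=K$.

\section{Extensions}\label{sec:ext}
\subsection{Robust PCA without Joint Incoherence}
Recall that an $F\times N$ matrix of rank $K$ is $\mu$-incoherent if the projectors onto its column and row spaces have diagonal entries at most $\mu K/F$ and $\mu K/N$, respectively.

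\begin{corollary}\label{cor:rpca}
Fix $\epsilon,\theta\in(0,1)$, let $F$ be sufficiently large, and let $F^{800/\epsilon}\le N\le\exp(F^{\epsilon/2})$. Let $\bL\in[-1,1]^{F\times N}$ be $\mu$-incoherent of rank $K$, with $\mu K\le F^{1-\epsilon}$. Suppose that each entry is handed to an adversary independently with probability $(1-\theta)/2$. Then, with probability at least $1-2/F$, $\bL$ can be recovered to any accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$.
\end{corollary}
Thus the obstruction that \cite{Chen} found for square matrices disappears at a polynomial aspect ratio.

\subsection{Shadows and Missing Entries}
Outliers that only darken pixels are handled by running steps 1) and 2) on $-\bV$ and using the loss $\rho(-x)$ in step 4). In the noiseless nonnegative model, randomly missing entries can be set to $1$. They then become nonnegative outliers, and $\theta$ is the probability that an entry is both observed and clean.

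\section{Conclusion and Future Work}\label{sec:con}
Parts of any polynomial size can be learned exactly and in polynomial time from a densely corrupted stream. The exponent grows as the parts shrink, at a rate matched by a statistical query lower bound.

These results concern computational complexity. The constants and exponents are large, and we report no experiments. They also say nothing about recovery by the fast algorithm of \cite{ZT}. It remains open whether the initial phase can run in $O(FK)$ memory, and what the best constant in the exponent is. We would also like to replace Assumption~\ref{a:W} by the purely algebraic condition that the rows of $\bW$ contain $m$ disjoint bases.

\begin{thebibliography}{99}
\bibitem{LS} D. D. Lee and H. S. Seung, ``Learning the parts of objects by non-negative matrix factorization,'' \emph{Nature}, 1999.
\bibitem{ZT} R. Zhao and V. Y. F. Tan, ``Online nonnegative matrix factorization with outliers,'' \emph{IEEE Trans. Signal Process.}, 2017, arXiv:1604.02634.
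\bibitem{CLMW} E. J. Cand\`es, X. Li, Y. Ma, and J. Wright, ``Robust principal component analysis?'' \emph{J. ACM}, 2011.
\bibitem{CJSC} Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, ``Low-rank matrix recovery from errors and erasures,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{Ganesh} A. Ganesh, J. Wright, X. Li, E. J. Cand\`es, and Y. Ma, ``Dense error correction for low-rank matrices via principal component pursuit,'' in \emph{Proc. ISIT}, 2010.
\bibitem{Chen} Y. Chen, ``Incoherence-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, 2015, arXiv:1310.0154.
\bibitem{HKZ} D. Hsu, S. M. Kakade, and T. Zhang, ``Robust matrix decomposition with sparse corruptions,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{Netra} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, ``Non-convex robust PCA,'' in \emph{Proc. NIPS}, 2014.
\bibitem{NV} P. Narayanamurthy and N. Vaswani, ``Nearly optimal robust subspace tracking,'' in \emph{Proc. ICML}, 2018, arXiv:1712.06061.
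\bibitem{KQS} W. Kong, M. Qiao, and R. Sen, ``A combinatorial approach to robust PCA,'' arXiv:2311.16416, 2023.
\bibitem{FD} C. F\'evotte and N. Dobigeon, ``Nonlinear hyperspectral unmixing with robust nonnegative matrix factorization,'' \emph{IEEE Trans. Image Process.}, 2015.
\bibitem{GG} N. Gillis and F. Glineur, ``Using underapproximations for sparse nonnegative matrix factorization,'' \emph{Pattern Recogn.}, 2010.
\bibitem{DS} D. Donoho and V. Stodden, ``When does non-negative matrix factorization give a correct decomposition into parts?'' in \emph{Proc. NIPS}, 2003.
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan, and A. Moitra, ``Computing a nonnegative matrix factorization -- provably,'' in \emph{Proc. STOC}, 2012.
\bibitem{BRRT} V. Bittorf, B. Recht, C. R\'e, and J. A. Tropp, ``Factoring nonnegative matrices with linear programs,'' in \emph{Proc. NIPS}, 2012.
\bibitem{Mairal} J. Mairal, F. Bach, J. Ponce, and G. Sapiro, ``Online learning for matrix factorization and sparse coding,'' \emph{J. Mach. Learn. Res.}, 2010.
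\bibitem{LNB} H. Lyu, D. Needell, and L. Balzano, ``Online matrix factorization for Markovian data and applications to network dictionary learning,'' \emph{J. Mach. Learn. Res.}, 2020.
\bibitem{BBH} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, ``Hypercontractivity, sum-of-squares proofs, and their applications,'' in \emph{Proc. STOC}, 2012.
\bibitem{HL} S. B. Hopkins and J. Li, ``Mixture models, robustness, and sum of squares proofs,'' in \emph{Proc. STOC}, 2018.
\bibitem{KSS} P. K. Kothari, J. Steinhardt, and D. Steurer, ``Robust moment estimation and improved clustering via sum of squares,'' in \emph{Proc. STOC}, 2018.
\bibitem{BM} B. Barak and A. Moitra, ``Noisy tensor completion via the sum-of-squares hierarchy,'' in \emph{Proc. COLT}, 2016.
\bibitem{dOrsi} T. d'Orsi, R. Nasser, G. Novikov, and D. Steurer, ``Higher degree sum-of-squares relaxations robust against oblivious outliers,'' in \emph{Proc. SODA}, 2023, arXiv:2211.07327.
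\bibitem{Tal} M. Talagrand, ``Embedding subspaces of $L_1$ into $\ell_1^N$,'' \emph{Proc. Amer. Math. Soc.}, 1990.
\bibitem{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, ``Statistical algorithms and a lower bound for detecting planted cliques,'' \emph{J. ACM}, 2017.
\bibitem{DKS} I. Diakonikolas, D. M. Kane, and A. Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{Proc. FOCS}, 2017.
\bibitem{KB} R. Koenker and G. Bassett, ``Regression quantiles,'' \emph{Econometrica}, 1978.
\bibitem{Kearns} M. Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{J. ACM}, 1998.
\bibitem{JV} H. Jia and A. Vijayaraghavan, ``Low-degree method fails to predict robust subspace recovery,'' arXiv:2603.02594, 2026.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
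\bibitem{Tropp1} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{Tropp2} J. A. Tropp, ``Improved analysis of the subsampled randomized Hadamard transform,'' \emph{Adv. Adapt. Data Anal.}, 2011.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S-\arabic{section}}
\renewcommand{\theequation}{S-\arabic{equation}}
\renewcommand{\thelemma}{S-\arabic{lemma}}
\begin{center}{\Large Supplemental Material}\end{center}

The standard results that we quote are stated in Section~\ref{s:tech}.

\section{Elementary Inequalities}
Sections S-1 to S-5 assume the hypotheses of Theorem~\ref{thm:main}. A nonzero $\bx\in\calS$ satisfies $\|\bx\|_\infty=\|\bPi\bx\|_\infty\le F\|\bx\|_\infty/m$, so $m\le F$. In both models $\theta\le p$, and $\Gamma\ge q$ by \eqref{eq:cond}. Hence
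\begin{equation}
q\le\Gamma\le m\theta\le mp,\qquad p\ge\theta\ge1/F.\label{s:basic}
\end{equation}

Let $\ba$ be a column of a matrix in $\calA$. Since $\cosh x-1\le x^2$ for $|x|\le1$,
\begin{equation}
\E e^{s\ip{\ba}{\bg}}=\prod_i\big(1+p(\cosh(sa_i)-1)\big)\le e^{ps^2/m}\qquad(|s|\le m).\label{s:mgf}
\end{equation}

Put $\chi(x)=|x|$ in the signed model and $\chi(x)=x_+$ in the nonnegative model. Then $\chi$ is $1$-Lipschitz and positively homogeneous. For every admissible $r_{it}$ and every real $x$,
\begin{equation}
\rho(r_{it}-x)-\rho(r_{it})\ge\theta|x|-2(p-\xi_{it})\chi(x).\label{s:point}
\end{equation}
Indeed, in the signed model the left side is at least $(2\xi_{it}-1)|x|$. In the nonnegative model it equals $-\theta x+2(x-r_{it})_+$, which is at least $-\theta x+2\xi_{it}x_+$. In each case this lower bound equals the right side of \eqref{s:point}, which does not involve the outlier values.

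\section{Proof of Lemma~\ref{lem:norm}}
For $\calL\in\calM$, let $\bM_\calL=\calL\big(\bu^{\otimes q}(\bu^{\otimes q})^T\big)$, with $\calL$ applied entrywise. This matrix is positive semidefinite, and
\begin{equation}
\calL(\ip{\bu}{\by}^{2q})=(\by^{\otimes q})^T\bM_\calL\,\by^{\otimes q}.\label{s:quad}
\end{equation}
In multi-index notation,
\[
\E\ip{\bu}{\bg}^{2q}=\sum_{|\alpha|=q}\frac{(2q)!}{(2\alpha)!}\,p^{|{\rm supp}\,\alpha|}\,\bu^{2\alpha},\qquad
\|\bu\|_2^{2q}=\sum_{|\alpha|=q}\frac{q!}{\alpha!}\,\bu^{2\alpha}.
\]
Since $(2q)!/(2\alpha)!\ge q!/\alpha!$, the form $\E\ip{\bu}{\bg}^{2q}-p^q\|\bu\|_2^{2q}$ is a sum of squares. Therefore
\begin{equation}
\|\bM_\calL\|_{\rm Fro}\le{\rm tr}\,\bM_\calL=\calL(\|\bu\|_2^{2q})\le p^{-q}\le F^q,\label{s:trace}
\end{equation}
and $\calM$ is compact.

The form $\by\mapsto\calL(\ip{\bu}{\by}^{2q})$ is nonnegative. It is convex, because its second derivative along $\bz$ is
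\[
2q(2q-1)\,\calL\big((\ip{\bu}{\by}^{q-1}\ip{\bu}{\bz})^2\big)\ge0.
\]
Its average over the columns of $\bG$ is thus a nonnegative convex form of degree $2q$ in $\bG$. The $2q$-th root of such a form is the gauge of a symmetric convex set, hence a seminorm. So $\|\cdot\|_\circ$ is a seminorm. Evaluation at any standard basis vector belongs to $\calM$. Together with \eqref{s:quad} and \eqref{s:trace}, this gives
\begin{equation}
N^{-1/(2q)}\|\bG\|_{\max}\le\|\bG\|_\circ\le F\|\bG\|_{\max}.\label{s:equiv}
\end{equation}
Thus $\|\cdot\|_\circ$ and its dual $\Omega$ are norms. Taking $\bG$ to be the sign matrix of $\bY$ gives $\av{\bY}\le F\Omega(\bY)$.

Now let $\ba$ be a column of $\bA\in\calA$. Take $s=\sqrt{qm/p}$, which is at most $m$ by \eqref{s:basic}. We use $x^{2q}\le(2q)!\cosh x$, the symmetry of $\bg$, \eqref{s:mgf} and $(2q)!\le2q^{2q}$ to obtain
\[
\E\ip{\ba}{\bg}^{2q}\le(2q)!\,s^{-2q}e^q\le2(epq/m)^q\le\beta^{2q},\qquad
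\beta=3\sqrt{pq/m}=3\theta\sqrt{q/\Gamma}.
\]
Hence evaluation at $\ba/\beta$ belongs to $\calM$, and $\|\ba^T\bG\|_{L_{2q}}\le\beta\|\bG\|_\circ$ for all $\bG$. Let $q'=2q/(2q-1)$. H\"older's inequality gives $\Omega(\ba\bff^T)\le\beta\|\bff\|_{L_{q'}}$. Writing $\bA\bD=\sum_l\bA_{:l}\bD_{l:}$, we get
\begin{align*}
\Omega(\bA\bD)&\le\beta\sum_l\|\bD_{l:}\|_{L_{q'}}
\le\beta(2Q\delta)^{1/(2q)}\sum_l\|\bD_{l:}\|_{L_1}^{1/q'}\\
&\le\beta(2FQ)^{1/(2q)}\delta\le\beta Q^{1/q}\delta,
\end{align*}
where the third inequality uses concavity and $\sum_l\|\bD_{l:}\|_{L_1}\le\delta$. Finally, $\omega\ge\theta/(512Q^{1/(2q)})$ by \eqref{eq:par}. So $\beta Q^{1/q}\le\omega$ whenever $\Gamma\ge1536^2qQ^{3/q}$, which holds by \eqref{eq:cond}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:one}}
Let $T$ be the supremum of $\sum_i(p-\xi_{it})\chi(x_i)$ over $\bx\in\calS$ with $\|\bx\|_1\le1$. For such $\bx$,
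\[
\ip{\bg}{\bx}=\ip{\bg}{\bPi\bx}\le\max_l|\ip{\bg}{\bPi_{:l}}|.
\]
Lemma~\ref{s:comp} and \eqref{s:mgf} give $\E e^{sT}\le2Fe^{4ps^2/m}$ for $0\le2s\le m$. The choice $s=\theta m/(32p)$ lies in this range and yields
\[
\Pr(T>\theta/4)\le2Fe^{\Gamma/256-\Gamma/128}=2Fe^{-\Gamma/256}.
\]
When $T\le\theta/4$, the claim follows by summing \eqref{s:point} over $i$ and using homogeneity. \hfill$\square$

\section{Proof of Lemma~\ref{lem:win}}
Let the columns of $\bG$ be independent copies of $\bg$. We first bound two moments.

By \eqref{s:quad}, \eqref{s:trace} and the definition of $\calM$,
\[
\|\bG\|_\circ^{2q}\le1+F^q\Big\|\frac1N\sum_t\big(\bG_{:t}^{\otimes2q}-\E\bg^{\otimes2q}\big)\Big\|_2.
\]
The summands are independent and centered, and $\|\bg^{\otimes2q}\|_2\le F^q$. Thus
\begin{equation}
\E\|\bG\|_\circ^{2q}\le1+F^{2q}/\sqrt N\le2.\label{s:m1}
\end{equation}

Next, let $\bff$ lie in the row space of $\bH$. Each spanning block $B$ gives $\|\bff\|_\infty\le\sum_{t\in B}|f_t|$. There are at least $3N/(8n)$ such blocks. Hence $\|\bff\|_\infty\le3n\|\bff\|_{L_1}$, and so $\|\bff\|_{L_2}\le\sqrt{3n}\|\bff\|_{L_1}$. Let $\bz_1,\dots,\bz_{K'}$ be an orthonormal basis of the row space, where $K'\le F$. By the Cauchy--Schwarz inequality,
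\[
S:=\sup_{\bU\in\calU,\ \av{\bU}\le1}\ip{\bG}{\bU}_{\rm av}
\le\max_i\Big(\frac{3n}N\sum_{k}\ip{\bG_{i:}}{\bz_k}^2\Big)^{1/2}.
\]
Every even moment of an entry of $\bG$ is at most that of a standard Gaussian, and the odd moments vanish. So $\E\ip{\bG_{i:}}{\bz_k}^{2q}\le(2q)^q$. Minkowski's inequality and a sum over $i$ now give
\begin{equation}
\E(Q^3S)^{2q}\le F\big(6nqFQ^6/N\big)^q\le\big(qQ^8/N\big)^q\le1.\label{s:m2}
\end{equation}

Define
\[
\calT=\{\bU+\bY:\ \bU\in\calU,\ \Omega(\bY)+Q^{-3}\av{\bU}\le1\},\qquad
T=\sup_{\bD\in\calT}\frac1N\sum_{i,t}(p-\xi_{it})\chi(d_{it}).
\]
On $\calT$ we have $\ip{\bG}{\bD}_{\rm av}\le\max(\|\bG\|_\circ,Q^3S)$. Lemma~\ref{s:comp}, \eqref{s:m1} and \eqref{s:m2} imply $\E T^{2q}\le3\cdot2^{2q}$. By Markov's inequality, $T\le2Q^{1/(2q)}$ except with probability $3/Q\le\zeta/2$.

On this event, \eqref{s:point} and homogeneity give
\[
\frac1N\big[\rho(\bR-\bU-\bY)-\rho(\bR)\big]\ge\theta\av{\bU+\bY}-4Q^{1/(2q)}\big(\Omega(\bY)+Q^{-3}\av{\bU}\big).
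\]
By Lemma~\ref{lem:norm}, $\av{\bU}\le\av{\bU+\bY}+F\Omega(\bY)$. The claim follows because $FQ^{-3}\le1$ and $4Q^{1/(2q)-3}\le1/(2F)\le\theta/2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
Since $4F/\zeta\le N$ and $\Gamma\ge512\log N$, we have $2FNe^{-\Gamma/256}\le\zeta/2$. So, with probability at least $1-\zeta$, the conclusion of Lemma~\ref{lem:win} holds together with that of Lemma~\ref{lem:one} for every $t\in[N]$. On this event the rest of the argument is deterministic.

We prove by induction that $\av{\bX-\bL}\le\delta$. This is true initially, since $\av{\bL}\le F$. Suppose that it holds at the start of a round. Then $\delta>\eta$, so $\nu\le\theta\delta/64$.

\subsection{Clipping}
The average of $\|(\bX-\bL)_B\|_{1,1}$ over the blocks is at most $2n\delta$. It therefore exceeds $8n\delta$ for fewer than a quarter of them. So more than half of the blocks are spanning and satisfy $\|(\bX-\bL)_B\|_{1,1}\le8n\delta$.

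Fix such a block and a time $t$, and write $\bx(\bc)=\bL_B\bc-\bW\bh_t\in\calS$. For every $\bc\in[-1,1]^n$,
\[
\big|\rho(\bv_t-\bX_B\bc)-\rho(\br_t-\bx(\bc))\big|\le2(8n\delta+\nu)\le18n\delta.
\]
Since $B$ is spanning, some feasible $\bc$ has $\bx(\bc)=\mathbf0$. Optimality in \eqref{eq:lp} and Lemma~\ref{lem:one} give $\frac\theta2\|\bx(\bc^{B,t})\|_1\le36n\delta$. Hence
\[
\|\bX_B\bc^{B,t}-\bW\bh_t\|_1\le72n\delta/\theta+8n\delta\le80Fn\delta\le Q\delta.
\]
This holds for a majority of the blocks, so $\|\by_t-\bW\bh_t\|_\infty\le Q\delta$. Each clipping interval therefore contains the corresponding entry of $\bL$, and clipping increases no error. Thus $\bD=\widetilde\bX-\bL$ satisfies $\av{\bD}\le\delta$ and $\|\bD\|_{\max}\le2Q\delta$. By Lemma~\ref{lem:norm},
\begin{equation}
\Omega(\bA\bD)\le\omega\delta\qquad\text{for all }\bA\in\calA.\label{s:AD}
\end{equation}

\subsection{Refitting}
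By \eqref{s:AD}, the pair $(\bPi,-\bPi\bD)$ is feasible in \eqref{eq:fit}. It produces $\bPi\widetilde\bX-\bPi\bD=\bL$. The computed pair $(\bA,\bZ)$ therefore satisfies
\begin{equation}
\frac1N\rho(\bV-\bX^+)\le\frac1N\rho(\bR)+2\nu+\frac{\theta\delta}{16}.\label{s:up}
\end{equation}
Write $\bX^+-\bL=\bU+\bY$, where $\bU=(\bA-\bI)\bW\bH\in\calU$ and $\bY=\bA\bD+\bZ$. By \eqref{s:AD} and feasibility, $\Omega(\bY)\le2\omega\delta$. Lemma~\ref{lem:win} gives
\begin{equation}
\frac1N\rho(\bV-\bX^+)\ge\frac1N\rho(\bR)-2\nu+\frac\theta2\av{\bX^+-\bL}-2\lambda\omega\delta.\label{s:low}
\end{equation}
Both $4\nu$ and $2\lambda\omega\delta$ are at most $\theta\delta/16$. So \eqref{s:up} and \eqref{s:low} imply $\av{\bX^+-\bL}\le3\delta/8$. Rounding adds at most $\delta/8$, which completes the induction. The loop ends with $\av{\bX-\bL}\le\eta$.

\subsection{Running Time}
There are at most $\lceil\log_2(F/\eta)\rceil_+$ rounds, and rounding keeps the bit length of $\bX$ polynomial. Clipping solves at most $N^2$ linear programs. For refitting we apply Lemma~\ref{s:gls} three times.

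First, $\calM$ has dimension at most $F^{2q}\le N$. It is defined by one semidefinite and one linear constraint, and is bounded by \eqref{s:trace}. It contains a ball, with radius of polynomial bit length, around a small multiple of the standard Gaussian expectation. Indeed, the Gaussian Gram matrix of the monomials of degree $q$ is a positive definite integer matrix of polynomial bit length. Hence $\|\cdot\|_\circ$ can be evaluated to any accuracy in polynomial time.

Second, this gives a weak membership test for the unit ball of $\|\cdot\|_\circ$, whose inner and outer radii are controlled by \eqref{s:equiv}. So $\Omega$ can also be evaluated.

Third, we obtain a weak membership test for the feasible set of \eqref{eq:fit}, which is bounded and contains a known ball around the origin. So \eqref{eq:fit} can be solved to the required accuracy. A slight shrinking towards the origin makes the solution exactly feasible. \hfill$\square$

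\section{Proof of Lemma~\ref{lem:span}}
An invertible linear map of the $\bh_t$ does not affect the claim, so assume $\mathbf\Sigma=\bI$ and $\|\bh_t\|_2^2\le\Lambda$. By Lemma~\ref{s:chern}, a given block fails to satisfy $\bH_B\bH_B^T\succeq(n/2)\bI$ with probability at most $Ke^{-n/(8\Lambda)}\le\zeta/4$. By Markov's inequality, with probability at least $1-\zeta$, at least three quarters of the blocks satisfy it. Such a block has rank $K$. It is spanning because $\bc=\bH_B^T(\bH_B\bH_B^T)^{-1}\bh_t$ has $\|\bc\|_2^2\le2\Lambda/n\le1$. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:nmf} and Corollary~\ref{cor:rpca}}\label{s:nmf}
\subsection{Theorem~\ref{thm:nmf}}
Take $C'=(90C)^3$, $q=\lceil9\log Q/\log\Gamma\rceil$ and $N=Q^{8q}$. Since $e\le\Gamma\le m\le F\le Q$, we have $q\le10\log Q/\log\Gamma\le10\log Q$. Also $Q^{3/q}\le\Gamma^{1/3}$ and $\log Q\le\Gamma^{1/3}$. Hence
\[
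qQ^{3/q}+\log N\le90\,\Gamma^{2/3}\le\Gamma/C,
\]
which verifies \eqref{eq:cond}. Apply Lemma~\ref{lem:span}, and then apply Theorem~\ref{thm:main} conditionally on $\bH$, with $\eta=2^{-2b-2}/N$. With probability at least $1-2\zeta$, $\bH$ has rank $K$ and $\|\bX-\bL\|_{\max}\le2^{-2b-2}$. Distinct fractions with denominators at most $2^b$ differ by at least $2^{-2b}$. So continued fractions recover $\bL$, and with it $\bR=\bV-\bL$.

We extract the factors as in \cite{AGKM}. Discard the zero rows of $\bL$ and scale the others to have sum $1$. Each is a convex combination of the similarly scaled rows of $\bH$. The latter are linearly independent, and by separability each occurs among the scaled rows of $\bL$. They are thus exactly the vertices of the convex hull of those rows, and linear programming finds them. Let $\widehat\bH$ have these vertices as rows. The unique solution of $\bL=\widehat\bW\widehat\bH$ equals $\bW$ up to permutation and positive scaling of the columns.

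Let $t>N$. On the event of Lemma~\ref{lem:one}, $\bW\bh_t$ is the unique minimizer of $\rho(\bv_t-\bx)$ over $\bx\in\calS$. It lies in the cone generated by the columns of $\widehat\bW$, which are linearly independent. Step 4) therefore returns $\br_t$ and the correspondingly permuted and scaled $\bh_t$. \hfill$\square$

\subsection{Corollary~\ref{cor:rpca}}
Write $\bL=\bW\bH$ with $\bH\bH^T=N\bI$. The columns of $\bH$ have empirical leverage at most $\mu K\le F$. By Remark~\ref{rmk:assump}, $\bW$ is $\lfloor F^\epsilon\rfloor$-redundant. Permute the columns of the data uniformly at random. Conditionally on the permutation, the $\xi_{it}$ remain i.i.d.

Take $\zeta=1/F$, $n=\lceil8F\log(4F^2)\rceil$, $Q=F^4$ and $q=\lceil24/\epsilon\rceil\le25/\epsilon$. Then $Q^{8q}\le N$ and $qQ^{3/q}+\log N\le(q+1)F^{\epsilon/2}$, while $\Gamma\ge\theta^2\lfloor F^\epsilon\rfloor$. So \eqref{eq:cond} holds for large $F$. Lemma~\ref{lem:span} and Theorem~\ref{thm:main} give the claim. \hfill$\square$

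\section{Proof of Theorem~\ref{thm:sq}}
Split $[F]$ into $m$ groups of size $\ell=F/m\ge9m$. The family is indexed by the sets $T$ that contain one pixel from each group. The dictionary is the indicator vector of $T$, which is $m$-redundant. The coefficient $h$ is Bernoulli with mean $1/\Lambda$, so its leverage is $\Lambda$. Put $d=\lfloor\log(\Lambda/3)/\log(10m)\rfloor$.

\subsection{The Outliers}
Let $\mathbb P_0$ be the law of $F$ independent Bernoulli variables with mean $1/10$. The functions $\phi_I(\bv)=\prod_{i\in I}(10v_i-1)/3$, for $I\subseteq[F]$, form an orthonormal basis of $L_2(\mathbb P_0)$, and $|\phi_I|\le3^{|I|}$. All densities below are relative to $\mathbb P_0$.

When $h=1$, let $\bv$ equal $1$ on $T$ and follow $\mathbb P_0$ elsewhere. Its density is
\[
\prod_{i\in T}10v_i=\sum_{I\subseteq T}3^{|I|}\phi_I=P_T+P_T',
\]
where $P_T$ collects the terms with $|I|\le d$. We have $\E_{\mathbb P_0}P_T=1$ and
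\[
|P_T|\le\sum_{j\le d}(9m)^j\le(10m)^d\le\Lambda/3.
\]
When $h=0$, let $\bv=\br$ have density $(1-P_T/\Lambda)/(1-1/\Lambda)$. This density is positive, and any two of its values are within a factor of $2$ of each other.

In both cases $\br\in\{0,1\}^F$, and $\pi_i:=\Pr(r_i=1\mid h,r_1,\dots,r_{i-1})\le1/5$. Take independent uniform variables $U_i$ on $[0,1]$, independent of $h$. Set $\xi_i=\mathbf1\{U_i>1/5\}$ and, sequentially, $r_i=\mathbf1\{U_i\le\pi_i\}$. This realizes the stream in our model with $p=4/5$. The unconditional density of $\bv$ is $1+P_T'/\Lambda$.

\subsection{The Queries}
Fix a query $\psi$, and put $\widehat\psi(I)=\E_{\mathbb P_0}[\psi\phi_I]$. By Parseval's identity, $\sum_I\widehat\psi(I)^2\le1$. For $J\subseteq[m]$, let $T_J$ be the subset of $T$ that lies in the groups indexed by $J$. The mean of $\psi$ under stream $T$ differs from its mean under $\mathbb P_0$ by
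\[
\Delta(T)=\frac1\Lambda\sum_{|J|>d}3^{|J|}\widehat\psi(T_J).
\]
For uniformly random $T$, the set $T_J$ takes each of its $\ell^{|J|}$ values with equal probability. Different $J$ give different sets, so $\E_T\sum_J\ell^{|J|}\widehat\psi(T_J)^2\le1$. The Cauchy--Schwarz inequality gives
\begin{equation}
\E_T\Delta(T)^2\le\sum_{|J|>d}(9/\ell)^{|J|}\le\sum_{j>d}\frac{(9m/\ell)^j}{j!}\le2\Big(\frac{9m^2}F\Big)^{d+1}.\label{s:sq}
\end{equation}

Let the oracle answer with the $\mathbb P_0$-mean whenever that answer is valid. Fix the random bits of the algorithm and run it on the $\mathbb P_0$-means. This determines at most $k$ queries and one output, none of which depends on $T$. On stream $T$ the algorithm gives the same output, unless one of these queries has $|\Delta(T)|>\tau$. By \eqref{s:sq} and Markov's inequality, its success probability for random $T$ is at most
\[
\ell^{-m}+\frac{2k}{\tau^2}\Big(\frac{9m^2}F\Big)^{d+1}.
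\]
The same bound holds after averaging over the random bits. It must be at least $1/2$, and $\ell^{-m}\le1/9$. The theorem follows since $d+1>\log(\Lambda/3)/\log(10m)$. \hfill$\square$

\section{Technical Lemmas}\label{s:tech}
\begin{lemma}[Symmetrization and contraction]\label{s:comp}
Let $\xi_j$ be Bernoulli variables with mean $p$ and $\sigma_j$ be uniform signs, all independent, and put $g_j=\sigma_j\xi_j$. Let $\calT$ be a bounded set of vectors containing $\mathbf0$. Let $\chi$ be $1$-Lipschitz with $\chi(0)=0$, and let $\Phi$ be convex and nondecreasing on $[0,\infty)$. Then
\[
\E\Phi\Big(\sup_{\bx\in\calT}\sum_j(p-\xi_j)\chi(x_j)\Big)\le\E\Phi\Big(2\sup_{\bx\in\calT}\sum_jg_jx_j\Big).
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, the left side does not decrease if $p$ is replaced by independent copies $\xi_j'$ of the $\xi_j$. The differences $\xi_j'-\xi_j$ are symmetric and may be multiplied by $\sigma_j$. Convexity then bounds the left side by $\E\Phi(2\sup_\bx\sum_j\sigma_j\chi(\xi_jx_j))$. Conditionally on the $\xi_j$, the one-sided contraction principle \cite[Theorem 11.6]{BLM} says that this expectation does not decrease when $\chi$ is replaced by the identity.
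\end{proof}

\begin{lemma}[Matrix Chernoff bound; {\cite[Theorem 1.1]{Tropp1}, \cite[Theorem 2.2]{Tropp2}}]\label{s:chern}
Let $\bz_1,\dots,\bz_n\in\R^K$ be i.i.d., or sampled uniformly without replacement from a finite list. Suppose that $\E\bz_1\bz_1^T=\bI$ and $\|\bz_j\|_2^2\le\Lambda$. Then the smallest eigenvalue of $\sum_j\bz_j\bz_j^T$ is at most $n/2$ with probability at most $Ke^{-n/(8\Lambda)}$.
\end{lemma}

\begin{lemma}[Convex minimization; {\cite[Section 4.3]{GLS}}]\label{s:gls}
Let a convex body be given by a weak membership oracle, a ball inside it and a ball containing it. A convex function given by an approximate evaluation oracle can be weakly minimized over the body in oracle time polynomial in the dimension and in the bit lengths of the two balls and of the accuracy.
\end{lemma}
\end{document}
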